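# A short convergence proof for a multivariate adaptive gradient algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

MADAGRAD, introduced by Saab, Saab, Phoha, Zhu, and Ray (2022), multiplies each element of the gradient by a clipped secant ratio. Its main guarantee is global linear convergence on smooth, strongly convex cost functions. We prove this theorem at full strength in two displayed lines, starting from the definitions and citing no auxiliary result. The proof covers a larger range of step sizes, and its first line also gives the deterministic non-convex theorem. It streamlines Polyak's classical argument and does not introduce a new mechanism. The two stochastic theorems of the same paper cannot be proved as stated: a one-dimensional example refutes both. For smooth non-convex functions we prove a corrected bound, which restores the rate $\mathcal O(1/\sqrt K)$ for the unmodified algorithm under unimodal noise.

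*Keywords:* Gradient descent, Adaptive learning rate, Linear convergence, Stochastic bias

## 1. Introduction

Large models are usually trained with first-order methods, and many of these give every parameter its own learning rate. The rates depend on the trajectory, which complicates the analysis. Clipping them to a fixed interval makes it possible to disregard how they were computed, at least when the gradients are exact.

Saab et al. (2022) state four theorems for a method of this kind, which we call Theorems S1–S4. We take the main one to be Theorem S1, on linear convergence. Its published proof bounds the first- and second-order effects of a step separately, and then studies the convergence factor as a function of the step size. This paper shortens the proof by keeping the two effects together. We also examine Theorems S2–S4, since a reader may regard one of them as equally central.

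### 1.1. Related work

The standard proof of linear convergence is due to Polyak (1963). A step lowers the cost by a multiple of the squared gradient norm, and that norm dominates the optimality gap. These facts come from the descent lemma and the Polyak–Łojasiewicz (PL) inequality. Karimi, Nutini, and Schmidt (2016) give a very short version for the scalar step $1/L$. Our proof has the same outline, and the integral and completed square in it are the textbook derivations of these two facts.

The closest work on matrix-valued steps measures progress in the metric of the preconditioner. Kunstner, Portella, Schmidt, and Harvey (2023, Proposition 3.2) do so for diagonal steps that pass an Armijo test. Uschmajew and Vandereycken (2021, Theorem 2.1) obtain the optimal factor, which is better than ours, by transferring a considerably harder theorem of Taylor, Hendrickx, and Glineur (2018) to that metric. Our element-wise estimate is an elementary form of the same idea, and we claim no novelty for the deterministic rates.

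It is also known that a learning rate which depends on the current sample can bias the update. Reddi, Kale, and Kumar (2018) show this for Adam, Li and Orabona (2019, Example 1) for an AdaGrad step, and Koloskova, Hendrikx, and Stich (2023) for gradient clipping. Our counterexample borrows their use of skewed discrete noise. The corrected bound uses the telescoping argument of Ghadimi and Lan (2013). Unimodal noise has previously been assumed for other nonlinear updates, for example by Bernstein, Wang, Azizzadenesheli, and Anandkumar (2018).

### 1.2. Contributions

- *Smooth and strongly convex*: We give a short, self-contained proof of Theorem S1, including the assertion that its factor lies in $(0,1)$.
- *Smooth and non-convex*: Theorem S2 follows from the same estimate. We disprove the stochastic Theorem S3 and prove a replacement.
- *Non-smooth and strongly convex*: We disprove Theorem S4.

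## 2. The adaptive method

Let $f:\mathbb R^d\to\mathbb R$ attain its minimum $f^*$ at $x^*$. Fix $0<\epsilon<1$ and starting points $x_{-1}\ne x_0$. Given a gradient estimate $\mathscr G_k$ at $x_k$, MADAGRAD sets

$$x_{k+1}=x_k-\gamma_k\,\chi_k\odot\mathscr G_k, \tag{1}$$

where $\odot$ is the element-wise product and the gains are

$$(\chi_k)_i=\min\{1,\max\{\epsilon,(\phi_k)_i\}\},\qquad (\phi_k)_i=\left|\frac{(x_k-x_{k-1})_i}{(\mathscr G_k-\mathscr G_{k-1})_i}\right|. \tag{2}$$

A nonzero numerator over a zero denominator gives $(\phi_k)_i=\infty$. In the case $0/0$, any fixed gain in $[\epsilon,1]$ may be used.

## 3. Global convergence

### 3.1. Deterministic setting

Here $\mathscr G_k=\nabla f(x_k)$ and $\gamma_k=\gamma$. The only property of (2) that the proofs use is $\chi_k\in[\epsilon,1]^d$.

**Definition 1.** A differentiable $f$ is $L$-smooth if $\|\nabla f(y)-\nabla f(x)\|\le L\|y-x\|$ for all $x,y$.

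**Definition 2.** A differentiable $f$ is $\mu$-strongly convex, where $\mu>0$, if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2$ for all $x,y$.

For $0<\gamma<2/L$, put
$$c=\gamma\epsilon\left(1-\frac{L\gamma}{2}\right)>0.$$

**Theorem 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $0<\gamma<2/L$. Then $\rho=1-2\mu c$ lies in $(0,1)$, and*

$$f(x_k)-f^*\le\rho^k\,(f(x_0)-f^*)\qquad\text{for all }k\ge0. \tag{3}$$

*In particular (Theorem S1), if $\gamma<2\epsilon/L$, then (3) holds with $\rho$ replaced by $q=1+2\mu\gamma(\frac L2\gamma-\epsilon)$, and $q\in(0,1)$.*

**Proof.** Take any $x\in\mathbb R^d$ and $\chi\in[\epsilon,1]^d$. Write $g=\nabla f(x)$, $s=\gamma\chi\odot g$ and $h=x-x^*$. By Definition 1,

$$f(x)-f(x-s)=\int_0^1\langle\nabla f(x-ts),s\rangle\,dt\ \ge\ \langle g,s\rangle-\frac L2\|s\|^2=\sum_i\gamma\chi_i\Big(1-\frac{L\gamma\chi_i}2\Big)g_i^2\ \ge\ c\|g\|^2. \tag{4}$$

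By Definition 2 with $y=x^*$,

$$2\mu\,(f(x)-f^*)\le 2\mu\langle g,h\rangle-\mu^2\|h\|^2=\|g\|^2-\|g-\mu h\|^2\le\|g\|^2. \tag{5}$$

Hence $0\le f(x-s)-f^*\le\rho\,(f(x)-f^*)$. If $g\ne0$, the last step of (4) is strict, because no $\chi_i$ equals both $\epsilon$ and $1$. Choosing such an $x$ shows that $\rho>0$, and iterating gives (3). Finally, $q-\rho=\mu L\gamma^2(1-\epsilon)>0$, and $q<1$ when $\gamma<2\epsilon/L$. □

**Theorem 2.** *Let $f$ be $L$-smooth, possibly non-convex, and let $0<\gamma<2/L$. Then*

$$\min_{0\le k\le K}\|\nabla f(x_k)\|^2\le\frac{f(x_0)-f^*}{c\,(K+1)}.$$

*In particular (Theorem S2), if $\gamma<2\epsilon/L$, then $c$ may be replaced by the smaller positive number $\gamma\epsilon-L\gamma^2/2$.*

**Proof.** Inequality (4) does not use convexity. Sum it over $x=x_0,\dots,x_K$ and use $f(x_{K+1})\ge f^*$. □

### 3.2. Stochastic setting

Now $\mathscr G_k=\mathscr G(x_k;\zeta_k)$, where the samples $\zeta_k$ are independent and identically distributed, and the estimate is unbiased. The published proofs of Theorems S3 and S4 assume that multiplying by $\chi_k$ creates no bias. However, $\chi_k$ depends on $\zeta_k$ through (2). We show that the conclusions themselves fail.

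#### 3.2.1. Smooth and non-convex functions

Suppose that $f$ is $L$-smooth and $\mathbb E\|\mathscr G(x;\zeta)-\nabla f(x)\|^2\le\delta^2$ for all $x$. Put $D_f=f(x_0)-f^*$. For samples with $\mathbb E[\zeta_i^T\zeta_j]=0$ when $i\ne j$, and the constant step $\gamma=\min\{\epsilon/L,\ C/(\delta\sqrt{K+1})\}$, Theorem S3 asserts that

$$\min_{0\le k\le K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{D_f}{\epsilon\gamma(K+1)}+\frac{L\gamma\delta^2}{2\epsilon}. \tag{6}$$

Let $z_{-1},z_0,\dots$ be independent, each equal to $1$ with probability $1/3$ and to $0$ otherwise. Consider

$$f(x)=\tfrac12\big(x-\tfrac13\big)^2,\qquad \mathscr G_k=x_k-z_k,\qquad x_{-1}=1,\quad x_0=0. \tag{7}$$

All the hypotheses hold with $\zeta_k=z_k-\frac13$, $L=1$ and $\delta^2=\frac29$. Define
$$\beta=\frac{2(1-\epsilon)}{3(5+4\epsilon)}>0.$$

**Proposition 1.** *In example (7), every constant step $0<\gamma\le\min\{\epsilon,\beta/4\}$ gives $\mathbb E|f'(x_k)|^2\ge\beta^2/4$ for all $k\ge0$. Thus, for every $\epsilon\in(0,1)$ and $C>0$, inequality (6) fails for all large $K$.*

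**Proof.** For later use, we first allow any deterministic steps $\gamma_k\in[0,1]$. Then $x_{k+1}$ is a convex combination of $x_k$ and $z_k$. So $x_k\in[0,1]$, and $\Delta_k=x_k-x_{k-1}$ satisfies $|\Delta_k|\le\gamma_{k-1}$ for $k\ge1$.

Fix $\eta\in(0,\epsilon]$ and $k\ge1$ with $0<\gamma_{k-1}\le\eta$. We have $\mathscr G_k-\mathscr G_{k-1}=\Delta_k+z_{k-1}-z_k$, and there are two cases.

- If $z_k=z_{k-1}$, then $\chi_k=1$ unless $\Delta_k=0$. In that exceptional case $\mathscr G_k=\mathscr G_{k-1}=0$, so we may set $\chi_k=1$ without changing the iterates.
- If $z_k\ne z_{k-1}$, then $\Delta_k(z_{k-1}-z_k)\ge0$, since the previous step moved toward $z_{k-1}$. Thus $\phi_k=|\Delta_k|/(1+|\Delta_k|)\le\epsilon$, and $\chi_k=\epsilon$.

So $\chi_k$ is a function of $(z_{k-1},z_k)$ and is independent of $x_{k-1}$. Moreover,

$$a:=\mathbb E\chi_k=\frac{5+4\epsilon}9\in\big(\tfrac12,1\big),\qquad b:=\mathbb E[\chi_kz_k]=\frac{1+2\epsilon}9,\qquad \frac ba=\frac13-\beta.$$

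Let $m_k=\mathbb Ex_k$. Independence gives $\mathbb E[\chi_kx_k]=am_k+\mathbb E[(\chi_k-a)\Delta_k]\ge am_k-\eta$. Taking expectations in (1), we find

$$m_{k+1}-M\le(1-a\gamma_k)(m_k-M),\qquad M:=\frac{b+\eta}{a}\le\frac13-\beta+2\eta. \tag{8}$$

For the constant step, take $\eta=\gamma$. Since $m_0=0$ and $m_1\le\gamma\le M$, induction gives $m_k\le M\le\frac13-\frac\beta2$ for all $k$. By Jensen's inequality, $\mathbb E|f'(x_k)|^2\ge\beta^2/4$. On the other hand, the step prescribed in (6) and the right side of (6) both tend to zero as $K\to\infty$. □

A correct general bound must therefore contain a term that does not vanish. That term can be removed under a condition on the noise. Call the noise *unimodal* if, for every $x$, each element of $\mathscr G(x;\zeta)-\nabla f(x)$ has a density that is non-decreasing on $(-\infty,0)$ and non-increasing on $(0,\infty)$. Centered Gaussian and uniform noise qualify. Neither symmetry nor independence between elements is required.

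**Theorem 3.** *Let $f$ be $L$-smooth, let the estimates be unbiased with variance at most $\delta^2$, and let $\gamma_k=\gamma\in(0,\epsilon/L]$. Then*

$$\min_{0\le k\le K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{2D_f}{\epsilon\gamma(K+1)}+\frac{L\gamma\delta^2}{\epsilon}+\frac{\theta\delta^2}{\epsilon} \tag{9}$$

*with $\theta=(1-\epsilon)/2$. If the noise is unimodal, (9) also holds with*
$$\theta=2\gamma\log\frac1\epsilon+\frac1{2(K+1)}.$$
*In that case, the step prescribed in (6) gives the rate $\mathcal O(1/\sqrt K)$.*

**Proof.** The iterates have finite second moments by induction, so all expectations below are finite. Let $g_k=\nabla f(x_k)$, and define

$$w_{k,i}=\max\{0,-(g_k)_i(\mathscr G_k)_i\}\le\tfrac14(\mathscr G_k-g_k)_i^2,\qquad R_k=\sum_i\big((\chi_k)_i-\epsilon\big)w_{k,i}. \tag{10}$$

Then $\langle g_k,\chi_k\odot\mathscr G_k\rangle\ge\epsilon\langle g_k,\mathscr G_k\rangle-R_k$. The first inequality in (4) holds for every vector $s$, so

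$$f(x_k)-f(x_{k+1})\ge\gamma\epsilon\langle g_k,\mathscr G_k\rangle-\gamma R_k-\frac{L\gamma^2}2\|\mathscr G_k\|^2.$$

Taking expectations and using $L\gamma\le\epsilon$ gives

$$\mathbb E[f(x_k)-f(x_{k+1})]\ge\frac{\gamma\epsilon}2\,\mathbb E\|g_k\|^2-\frac{L\gamma^2\delta^2}2-\gamma\,\mathbb ER_k.$$

Summing over $k$ proves (9) whenever $\theta\delta^2\ge\frac2{K+1}\sum_{k=0}^K\mathbb ER_k$. By (10), $\mathbb ER_k\le(1-\epsilon)\delta^2/4$, which gives the first claim. For unimodal noise, keep this bound at $k=0$. For $k\ge1$, use $\mathbb ER_k\le\gamma\delta^2\log(1/\epsilon)$, which is Lemma 1 in the Appendix. □

#### 3.2.2. Non-smooth and strongly convex functions

Theorem S4 concerns (1) followed by projection onto a convex set $\mathcal X$ containing $x^*$. It assumes a non-smooth $\mu$-strongly convex $f$, unbiased subgradient estimates with $\mathbb E\|\mathscr G_k\|^2\le G^2$, the start $x_0=0$, and $\gamma_k=1/(\mu k)$. It asserts that, for $T>1$,

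$$\mathbb E[f(x_T)-f^*]\le\frac{17G^2(1+\log T)}{\mu T}. \tag{11}$$

This schedule leaves $\gamma_0$ undefined. Below, it may be any number in $[0,1]$.

**Proposition 2.** *Add $\operatorname{dist}(x,[0,1])$ to the cost in (7), and add a subgradient of this term, chosen to be zero on $[0,1]$, to the estimate. Let $\mathcal X$ be any closed interval containing $[0,1]$. Then the hypotheses of Theorem S4 hold with $\mu=G=1$, but*
$$\liminf_{T\to\infty}\mathbb E[f(x_T)-f^*]\ge\beta^2/2.$$
*Thus (11) fails for all large $T$.*

**Proof.** The new cost is non-smooth and $1$-strongly convex. The iterates remain in $[0,1]$, where neither the added term nor the projection has any effect, and where $|\mathscr G_k|\le1$. For each $\eta\in(0,\epsilon]$, inequality (8) holds for all large $k$. Since $\sum_k\gamma_k=\infty$, it gives $\limsup_k m_k\le\frac13-\beta+2\eta$. Let $\eta\to0$ and apply Jensen's inequality. □

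## 4. Results and discussion

### 4.1. Comparison of proofs

Table 1 compares the proof of Theorem 1 with the closest arguments, written in the notation of (1).

**Table 1.** Proofs of linear convergence.

| Proof | Steps covered | Results used without proof |
|---|---|---|
| Karimi et al. (2016) | $\gamma=1/L$, all gains equal to $1$ | Descent lemma (PL is assumed) |
| Kunstner et al. (2023) | Steps passing an Armijo test, ensured by $\gamma\le1/L$ | Descent lemma, PL in a weighted norm |
| Uschmajew and Vandereycken (2021) | $\gamma\le2/(L+\mu\epsilon)$ | Exact worst-case rate of gradient descent |
| Saab et al. (2022) | $\gamma<2\epsilon/L$ | Descent lemma, PL, a further convexity inequality to obtain $\mu\le L$ |
| Theorem 1 | $\gamma<2/L$ | None |

Two parts of the published proof are removed.

First, that proof uses the smallest possible gain in $\langle g,s\rangle$ and the largest in $\|s\|^2$. This takes two matrix estimates and causes the restriction $\gamma<2\epsilon/L$. In (4), each element contributes a product of two positive factors, and one estimate is enough.

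Second, that proof establishes $q>0$ by differentiating $q$ in $\gamma$, evaluating its minimum, and proving $\mu\le L$. Here positivity follows from the fact that an optimality gap cannot be negative.

The saving is modest, since the original proof is already elementary. Ours is the simplest complete proof of Theorem S1 that we know. It is not simpler than Polyak's proof for ordinary gradient descent, to which it reduces when all gains equal one.

**Remark.** If $\epsilon\le\frac12$, which includes the default value $0.05$ of Saab et al., the bound of Theorem S1 does not even need the descent lemma or its integral. Convexity and one use of Definition 1 give
$$f(x)-f(x-s)\ge\langle\nabla f(x-s),s\rangle\ge\sum_i\gamma(\chi_i-L\gamma\chi_i^2)g_i^2\ge\gamma\Big(\epsilon-\frac{L\gamma}2\Big)\|g\|^2.$$
By concavity, the last step need only be checked at $\chi_i=\epsilon$ and $\chi_i=1$. There it reads $\epsilon^2\le\frac12$ and $\epsilon+L\gamma/2\le1$, and both hold because $L\gamma<2\epsilon\le1$. Combining this with (5) gives the factor $q$.

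### 4.2. Step-size range

If $L<2$, Theorems 1 and 2 allow the untuned choice $\gamma=1$ for every $\epsilon\in(0,1)$. The corresponding corollaries of Saab et al. also require $\epsilon>L/2$. The constant $2$ in $\gamma<2/L$ cannot be increased: for $f(x)=x^2/2$, the method reduces to $x_{k+1}=(1-\gamma)x_k$.

## 5. Conclusion

Both deterministic theorems for MADAGRAD follow at full strength from the element-wise estimate (4), with one completed square added in the strongly convex case. Both stochastic theorems are false as stated, because the secant gain can favor the more frequent value of the noise. For smooth costs, the claimed rate holds with different constants when the noise is unimodal. We have not obtained a replacement for the non-smooth theorem.

## Appendix

**Lemma 1.** *Under the hypotheses of Theorem 3 with unimodal noise, $\mathbb ER_k\le\gamma\delta^2\log(1/\epsilon)$ for all $k\ge1$.*

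**Proof.** Condition on the samples before $\zeta_k$, and fix an element $i$. Write $g$, $Y$, $v$, $\chi$ and $w$ for $(g_k)_i$, $(\mathscr G_k)_i$, $(\mathscr G_{k-1})_i$, $(\chi_k)_i$ and $w_{k,i}$. The numbers $g$ and $v$ are now fixed. Let $p$ and $\sigma^2$ be the density and variance of $Y-g$. We claim that

$$\mathbb E\big[w\,\mathbf 1\{|Y-v|\le r|v|\}\big]\le r\sigma^2\qquad\text{for all }r>0. \tag{12}$$

For $r\ge\frac14$, this follows from (10). For $v=0$, the event has probability zero. So assume $r<\frac14$ and $v\ne0$.

Integrating $t^2p(t)$ between $0$ and $u$ gives the standard bound $|u|^3p(u)\le3\sigma^2$ for a unimodal density. If $gy<0$, then $|y-g|=|g|+|y|$, and the arithmetic–geometric mean inequality gives $|g|y^2\le\frac4{27}|y-g|^3$. Hence, for all $y\ne0$,

$$\max\{0,-gy\}\,p(y-g)\le\frac{4\sigma^2}{9|y|}.$$

Integrating over $|y-v|\le r|v|$ bounds the left side of (12) by

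$$\frac{4\sigma^2}9\log\frac{1+r}{1-r}\le\frac{8r\sigma^2}{9(1-r^2)}\le r\sigma^2,$$

which proves the claim.

Since $k\ge1$, update (1) gives $|(x_k-x_{k-1})_i|\le\gamma|v|$. By (2), for $t\in(\epsilon,1)$ the event $\chi>t$ therefore implies $|Y-v|\le(\gamma/t)|v|$. Applying (12),

$$\mathbb E[(\chi-\epsilon)w]=\int_\epsilon^1\mathbb E\big[w\,\mathbf 1\{\chi>t\}\big]\,dt\le\int_\epsilon^1\frac{\gamma\sigma^2}{t}\,dt=\gamma\sigma^2\log\frac1\epsilon.$$

The variances of the elements add up to at most $\delta^2$. Summing over $i$ and removing the conditioning completes the proof. □
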